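# A Short Proof of the Regret Bound for Thompson Sampling with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Tossou, Dimitrakakis and Dubhashi (2017) showed that Thompson sampling with feedback graph $G$ has Bayesian regret at most $\sqrt{\frac12\chi(\overline G)\,\mathbb H(\alpha_1)\,T}$ after $T$ rounds. Here $\chi(\overline G)$ is the clique cover number and $\mathbb H(\alpha_1)$ is the prior entropy of the optimal arm. We give a short, self-contained proof, with the same constant and for an arbitrary prior. It attaches an exponential supermartingale to each arm and evaluates it at the optimal arm. The only tools are Hoeffding's lemma and Jensen's inequality: the information ratio, mutual information and relative entropy do not appear. A change of weights gives the known extensions to changing graphs and to the independence number.

## 1 Introduction

How quickly a sequential decision maker learns depends on what it sees after each decision. In a *bandit* problem it sees only the reward of the arm it chose, while under *full information* it sees every reward. Graph feedback covers the range in between: the arms are the vertices of a graph, and playing one also reveals the rewards of its neighbours.

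Thompson sampling (Thompson 1933) plays each arm with the posterior probability that it is optimal. It absorbs side observations through Bayes' rule, so it never has to be told the graph. Tossou, Dimitrakakis and Dubhashi (2017) proved that its Bayesian regret is governed by the number of cliques needed to cover the graph, rather than by the number of arms. Their proof follows Russo and Van Roy (2016) in comparing the regret of each round with the information gained in that round.

Here we prove the same theorem without measuring information gain. We give each arm a score, which adds up its observed prediction errors with importance weights and subtracts a quadratic penalty. By Hoeffding's lemma, the exponential of each score has mean at most one. The score of the optimal arm therefore has mean at most the entropy of that arm. Computing this mean gives the theorem, because the weighted errors contribute the regret and the penalty counts the cliques.

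## 2 Setting

### 2.1 The stochastic bandit model

The set of arms is $\mathcal V=\{1,\dots,K\}$. A parameter $\theta$ is drawn from a prior. Given $\theta$, the outcome vectors $Y_t=(Y_{t,a})_{a\in\mathcal V}$, $t=1,\dots,T$, are independent with common law $P_\theta$. Different arms may be dependent, both under the prior and under $P_\theta$.

The reward of arm $a$ in round $t$ is $X_{t,a}=R(Y_{t,a})\in[0,1]$. A reward range of length one is the normalisation of Russo and Van Roy (2016), which Tossou et al. inherit. The optimal arm $A^*$ maximises $\mathbb E[X_{t,a}\mid\theta]$, with ties broken by a fixed rule. An agent that plays $A_1,\dots,A_T$ has Bayesian regret
$$
\mathbb E\,\mathcal L=\sum_{t=1}^T\mathbb E\,[X_{t,A^*}-X_{t,A_t}].
$$

The history $h_t$ records all arms played and all observations made before round $t$. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given $h_t$. A policy chooses $A_t$ from $h_t$ and fresh randomness, so
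$$
A_t\text{ is independent of }(A^*,Y_t)\text{ given }h_t. \tag{2.1}
$$
Let $\alpha_t(a)=\mathbb P_t(A^*=a)$, and let $\alpha_t(U)=\mathbb P_t(A^*\in U)$ for a set of arms $U$. The prior entropy of the optimal arm is $\mathbb H(\alpha_1)=-\mathbb E\ln\alpha_1(A^*)$.

### 2.2 The graph feedback model

Let $G$ be an undirected graph on $\mathcal V$, and let $\mathcal N_a$ consist of $a$ and its neighbours. After playing $A_t$, the agent observes $Y_{t,a}$ for each $a\in\mathcal N_{A_t}$. We use only the fact that $h_{t+1}$ determines the rewards of these arms.

**Definition 2.1 (Clique cover number).** A *clique cover* is a partition $\mathcal C$ of $\mathcal V$ into sets of pairwise adjacent arms. We write $C(a)$ for the part containing $a$, and $\chi(\overline G)$ for the least possible number of parts.

A second graph parameter is needed only for Corollary 4.1.

**Definition 2.2 (Independence number).** The *independence number* $\beta(G)$ is the largest size of a set of pairwise non-adjacent arms. Such a set meets each clique at most once, so $\beta(G)\le\chi(\overline G)$.

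## 3 Related work and our contribution

Mannor and Shamir (2011) introduced graph feedback, and Caron et al. (2012) studied it for stochastic rewards. Russo and Van Roy (2016) proved the entropy bound for Thompson sampling under bandit feedback and under full information. Tossou et al. (2017) extended it to all graphs. For changing graphs, Liu, Buccapatnam and Shroff (2018) replaced the largest clique cover number by the average. Liu, Zheng and Shroff (2018) improved this to the average independence number. These last two papers assume independent outcomes across arms.

All of these proofs bound the *information ratio*; Bubeck and Sellke (2020) give a compact account of the method. Written out in full, it starts from the regret identity (4.2) below and expresses a mutual information as an average of relative entropies. Within each round, it applies data processing, Pinsker's inequality and Cauchy–Schwarz. It then joins the rounds by the chain rule and a second use of Cauchy–Schwarz.

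The closest alternative analysis is that of Zimmert and Lattimore (2019), who already use importance-weighted estimates to study Thompson sampling. They bound a mirror descent stability term and sum the Bregman divergences between successive posteriors. With the entropy potential they obtain $\sqrt{2KT\ln K}$ for bandits, twice the bound of Russo and Van Roy, and they trace the factor of two to the centring of the estimates. Zhang (2022) instead reduces the regret to online least squares, while Neu et al. (2022) bound it through the entropy of the model parameter.

Our ingredients are classical. The weights are those of Exp3 (Auer et al. 2002) and its graph versions (Mannor and Shamir 2011; Alon et al. 2013), where the same second moment appears. The supermartingale is the usual one for self-normalised sums (de la Peña, Klass and Lai 2004). Controlling a family of martingales at a random index is the PAC-Bayesian method of Seldin et al. (2012), who also had importance weighting in view. The idea that entropy bounds the bias of a selected statistic appears in Russo and Zou (2020). Proposition 4.1 is an elementary inequality of this kind. Our contribution is its application to Thompson sampling, which we have not seen elsewhere.

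**Contributions.** The bounds in this paper are known. What we add is the following.

1. We prove the theorem of Tossou et al. with its original constant. Of the steps of the information ratio proof, only the regret identity remains. The others are replaced by Hoeffding's lemma, one use of Jensen's inequality, and the first two moments of a two-valued random variable.
2. With a different choice of weights, the same proof gives the bound of Liu, Zheng and Shroff (2018) for changing undirected graphs, with no independence assumption across arms.

## 4 Algorithm and analysis

### 4.1 The TS-N policy

Following Tossou et al., we write TS-N for Thompson sampling whose posterior includes the side observations.

> **Algorithm 1: TS-N.** In each round $t=1,\dots,T$:
>
> 1. Draw $\theta_t$ from the posterior of $\theta$ given $h_t$.
> 2. Play the arm $A_t$ that is optimal for $\theta_t$.
> 3. Add $A_t$ and the outcomes of all arms in $\mathcal N_{A_t}$ to the history.

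Their Beta–Bernoulli algorithm is the case of Bernoulli rewards with independent uniform priors. Besides (2.1), we need only that the policy matches probabilities:
$$
\mathbb P_t(A_t=a)=\alpha_t(a). \tag{4.1}
$$

### 4.2 Analysis of the TS-N policy

Define the predicted reward and the prediction error of arm $a$ by
$$
m_t(a)=\mathbb E_tX_{t,a},\qquad D_t(a)=X_{t,a}-m_t(a).
$$
By (2.1) and (4.1), $\mathbb E_tX_{t,A_t}=\sum_a\alpha_t(a)m_t(a)=\mathbb E_t\,m_t(A^*)$. Hence, as in Russo and Van Roy (2016), the regret of TS-N is the expected total prediction error at the optimal arm:
$$
\mathbb E\,\mathcal L=\sum_{t=1}^T\mathbb E\,D_t(A^*). \tag{4.2}
$$

Hoeffding's lemma (Hoeffding 1963) states that, for a random variable $X\in[0,1]$ and a real number $u$,
$$
\mathbb E\exp\!\big(u(X-\mathbb EX)-u^2/8\big)\le1. \tag{4.3}
$$
Indeed, $\psi(u)=\ln\mathbb E\,e^{u(X-\mathbb EX)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under a tilted law on $[0,1]$, and so is at most $1/4$.

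Our first statement holds for every policy.

**Proposition 4.1.** *For each $t$ and $a$, let $u_t(a)$ be a real function of $(h_t,A_t)$ that vanishes unless arm $a$ is observed in round $t$. Suppose that $\mathbb E\,u_t(A^*)^2<\infty$ for all $t$. Then*
$$
\sum_{t=1}^T\mathbb E\Big[u_t(A^*)D_t(A^*)-\tfrac18u_t(A^*)^2\Big]\le\mathbb H(\alpha_1).
$$

*Proof.* Give arm $a$ the score
$$
S_t(a)=\sum_{s=1}^t\Big(u_s(a)D_s(a)-\tfrac18u_s(a)^2\Big),\qquad S_0(a)=0.
$$
Only observed rewards enter this sum, so $S_{t-1}(a)$ is a function of $h_t$. Given $(h_t,A_t)$, the weight $u_t(a)$ is a constant, and $X_{t,a}$ still has mean $m_t(a)$ by (2.1). Applying (4.3) conditionally gives
$$
\mathbb E\,e^{S_t(a)}\le\mathbb E\,e^{S_{t-1}(a)}\le\dots\le1.
$$
The variable $S_T(A^*)$ is integrable, since $|D_t|\le1$. We now use Jensen's inequality, and then bound one term of a non-negative sum by the whole sum:
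$$
\mathbb E\,S_T(A^*)-\mathbb H(\alpha_1)
=\mathbb E\ln\!\big(\alpha_1(A^*)e^{S_T(A^*)}\big)
\le\ln\mathbb E\sum_a\alpha_1(a)e^{S_T(a)}\le0. \qquad\blacksquare
$$

In view of (4.2), we want weights with mean one at the optimal arm. A clique cover provides them.

**Lemma 4.1.** *Let $\mathcal C$ be a clique cover of $G$, and put*
$$
w_t(a)=\frac{\mathbf 1\{A_t\in C(a)\}}{\alpha_t(C(a))},
$$
*with $w_t(a)=0$ if the denominator is zero. Under TS-N,*
$$
\mathbb E\,[w_t(A^*)D_t(A^*)]=\mathbb E\,D_t(A^*)
\qquad\text{and}\qquad
\mathbb E\,[w_t(A^*)^2]\le|\mathcal C|.
$$

*Proof.* Let $q=\alpha_t(C(A^*))$, which is positive almost surely. Condition on $(h_t,A^*,Y_t)$, which fixes $q$ and $D_t(A^*)$. By (2.1) and (4.1), $w_t(A^*)$ then equals $1/q$ with probability $q$ and is zero otherwise. Its conditional mean is $1$, which proves the first claim. Its conditional second moment is $1/q$, and
$$
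\mathbb E_t\frac1q=\sum_{C\in\mathcal C:\ \alpha_t(C)>0}\frac{\alpha_t(C)}{\alpha_t(C)}\le|\mathcal C|. \qquad\blacksquare
$$

Together, these two statements give the main theorem.

**Theorem 4.1 (Tossou, Dimitrakakis and Dubhashi).** *For every prior, every feedback graph $G$ and every horizon $T\ge1$, TS-N satisfies*
$$
\mathbb E\,\mathcal L\le\sqrt{\tfrac12\,\chi(\overline G)\,\mathbb H(\alpha_1)\,T}.
$$

*Proof.* Take a cover by $\chi=\chi(\overline G)$ cliques. If $w_t(a)\ne0$, then $a$ and $A_t$ share a clique, so $a$ is observed. Proposition 4.1 therefore applies to $u_t=\lambda w_t$ for every real $\lambda$. By Lemma 4.1 and (4.2), it gives
$$
\lambda\,\mathbb E\,\mathcal L-\tfrac18\lambda^2\chi T\le\mathbb H(\alpha_1).
$$
At $\lambda=4\,\mathbb E\,\mathcal L/(\chi T)$, this reads $2(\mathbb E\,\mathcal L)^2\le\chi\,\mathbb H(\alpha_1)\,T$. $\blacksquare$

**Remark 4.1.** The empty graph has $\chi(\overline G)=K$ and the complete graph has $\chi(\overline G)=1$. The proof thus also covers the bandit and full-information bounds of Russo and Van Roy (2016).

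**Remark 4.2 (Unbounded weights).** The weights can be arbitrarily large, yet no truncation is needed, for two reasons. First, Hoeffding's lemma is applied after conditioning on $A_t$. This is possible because each reward is centred before it is weighted. The penalty is then the realised squared weight, of mean $1/q$, rather than the squared range $1/q^2$. Second, the mean penalty is needed only at $A^*$, which falls in a clique of weight $1/q$ with probability exactly $q$.

The argument also handles graphs that change over time, and it allows neighbourhoods in place of cliques.

**Corollary 4.1.** *Let the feedback in round $t$ come from an undirected graph $G_t$, which is either fixed in advance or a function of $h_t$. Then TS-N satisfies*
$$
\mathbb E\,\mathcal L\le\sqrt{\tfrac12\,\mathbb H(\alpha_1)\sum_{t=1}^T\mathbb E\,\beta(G_t)}.
$$
*In particular, for any fixed sequence of graphs, $\mathbb E\,\mathcal L\le\sqrt{\frac12\max_t\chi(\overline{G_t})\,\mathbb H(\alpha_1)\,T}$.*

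*Proof.* The proof of Proposition 4.1 does not refer to the graph, so it still applies. In the definition of $w_t(a)$, replace $C(a)$ by the neighbourhood $\mathcal N_a$ in $G_t$. Adjacency is symmetric, so this weight vanishes unless $a$ is observed. The proof of Lemma 4.1, with $q=\alpha_t(\mathcal N_{A^*})$, gives the same first identity and
$$
\mathbb E_t\,[w_t(A^*)^2]=\sum_{a:\ \alpha_t(a)>0}\frac{\alpha_t(a)}{\alpha_t(\mathcal N_a)}.
$$

This sum is at most $\beta(G_t)$ (Mannor and Shamir 2011, Lemma 3). For completeness we prove it, using a weighted form of the random ordering argument for the Caro–Wei bound (see Alon and Spencer 2016). Give each arm with $\alpha_t(a)>0$ an independent exponential clock of rate $\alpha_t(a)$. The arms whose clocks ring first in their own neighbourhoods are pairwise non-adjacent. Arm $a$ is among them with probability $\alpha_t(a)/\alpha_t(\mathcal N_a)$, so the sum is the expected size of an independent set.

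Now repeat the proof of Theorem 4.1 with $\sum_t\mathbb E\,\beta(G_t)$ in place of $\chi T$. The last claim follows from $\beta(G_t)\le\chi(\overline{G_t})$. $\blacksquare$

## 5 Conclusion

We have derived the clique cover bound for Thompson sampling, with its original constant, from Hoeffding's lemma and Jensen's inequality. The prior enters through a weighted sum of exponentials, and the graph enters through the second moment of an importance weight. The weights belong only to the analysis, so the policy still needs no knowledge of the graph.

Proposition 4.1 requires only that the weights vanish on unobserved arms. It would be interesting to find an equally short argument for feedback that is informative about a reward without revealing it, as in linear bandits.
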